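# A SHORT PROOF OF THE SCALING TRANSITION FOR TAMED MALA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Taming the score in the Metropolis-adjusted Langevin algorithm (MALA) can change how the proposal variance must scale with dimension. Anonymous (2026) showed that, on product targets, a tamer with coupling exponent $\gamma$ requires variance of order $d^{-1/(2\gamma+1)}$ when $\gamma<1$ and $d^{-1/3}$ when $\gamma\ge1$. We give a short, self-contained proof of that theorem, including the Gaussian limit of the log Hastings ratio and the limiting acceptance probability. The one-block Hastings error is written exactly as a sum of two terms. Metropolis–Hastings symmetry expresses its characteristic function as the mean of a bounded even function, and dominated convergence then gives the limit. The proof needs no remainder rates, no mean–variance calculation and no triangular-array central limit theorem. It also uses three derivatives of the potential instead of four.

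## 1 INTRODUCTION

On a product of $d$ regular blocks, MALA has a nontrivial limiting acceptance probability when its proposal variance $\delta$ is of order $d^{-1/3}$ (Roberts & Rosenthal, 1998). To protect the sampler against very large scores, Anonymous (2026) replaces the score $g$ of each block by

$$\mathcal T_{\delta,c,p,\gamma}(g)=\frac{g}{(1+\delta^\gamma\|g\|^p/c^p)^{1/p}},\qquad \gamma>0,\quad 1\le p<\infty,\quad c>0. \tag{1}$$

The main result of that paper, its Theorem 4.2, states that the classical exponent survives exactly when $\gamma\ge1$ and identifies the limiting acceptance law for every $\gamma$.

The proof there follows the established route. It expands the one-block error $\Delta$ with a remainder controlled in $L^q$, $q>3$. It then shows that the mean of $\Delta$ is asymptotically half its variance, checks Lyapunov's condition, and evaluates a Gaussian integral. The mean needs its own argument because it is of much smaller order than $\Delta$ and cannot be read from the expansion. This suggests a question: *can the limit law be found without computing the mean?*

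It can, by means of the identity

$$\boxed{\mathbb E\,e^{-\lambda\Delta}=\mathbb E\,\frac{\cosh((\frac12-\lambda)\Delta)}{\cosh(\Delta/2)},\qquad 0\le\operatorname{Re}\lambda\le1.}$$

The function on the right is bounded and has no linear term, so the leading order of $\Delta$ is all that one needs to know.

We make two simplifications. First, we use this identity to replace both the moment calculation and the central limit theorem by one passage to the limit. Second, we replace the expansion of the tamed Hastings ratio by an exact formula, whose leading coefficients are found by setting the step size to zero.

## 2 RELATED WORK AND POSITIONING

**Scaling through symmetry.** The closest proofs are those of Anonymous (2026), Dobson et al. (2026), and Vogrinc & Kendall (2021). Building on Beskos et al. (2013), Dobson et al. derive the mean–variance relation under third-moment domination and then verify Lindeberg's condition. Vogrinc and Kendall (Section 3) treat general Metropolis–Hastings kernels under second-moment hypotheses. They use truncation estimates for the mean and check three conditions for a triangular array. Vogrinc et al. (2023) apply that framework to locally balanced proposals. Thus the role of symmetry and the sufficiency of second moments are already known. Our contribution is a shorter way to use them.

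**Transforms and fluctuation relations.** For real $\lambda$, the boxed identity is equation (13) of Salazar (2023), who uses it to bound the moment generating function of entropy production. The underlying pairing of $\Delta$ with $-\Delta$ appears in Merhav & Kafri (2010). The left side is a Hellinger transform, a classical tool for product likelihood ratios (Le Cam & Yang, 1990). We are not aware of an earlier use of the identity to prove a scaling limit for a sampler.

**Exact acceptance formulas.** Isolating a trapezoidal-rule error in the untamed MALA ratio is standard; see Eberle (2014, Proposition 1.3). The expression of mean acceptance through the sign of the log ratio appears in Calvo et al. (2019, Lemma 1), who trace it to Neal (2011). All the identities we borrow are proved below.

## 3 METHOD

Let $\pi\propto e^{-V}$ be a probability density on $\mathbb R^m$, and write $v=\nabla V$, $H=\nabla^2V$ and $\varepsilon=\sqrt\delta$. The tamed score (1) equals $-b_\varepsilon$, where

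$$b_\varepsilon=\tau_\varepsilon v,\qquad \tau_\varepsilon=(1+\theta\|v\|^p)^{-1/p},\qquad \theta=\varepsilon^{2\gamma}/c^p .$$

At stationarity, one block makes the proposal

$$Y=X-\frac{\varepsilon^2}{2}b_\varepsilon(X)+\varepsilon Z, \tag{2}$$

with $X\sim\pi$ and $Z\sim N(0,I_m)$ independent. If $q_\varepsilon(x,y)$ denotes the proposal density, the negative log Hastings ratio of the block is

$$\Delta_\varepsilon=\log\frac{\pi(X)q_\varepsilon(X,Y)}{\pi(Y)q_\varepsilon(Y,X)}. \tag{3}$$

We regard every $\Delta_\varepsilon$ as a function of the same pair $(X,Z)$.

For the target $\pi^{\otimes d}$ and proposal variance $\delta_d=\varepsilon_d^2$, the total negative log Hastings ratio $S_d$ is a sum of $d$ independent copies of $\Delta_{\varepsilon_d}$. The mean acceptance probability is $a_d=\mathbb E[1\wedge e^{-S_d}]$.

## 4 THEORY

The block size $m$ and the parameters $\gamma,p,c$ stay fixed as $d\to\infty$.

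**Assumption 4.1** (Block regularity). *The potential $V$ is $C^3$, its derivatives of orders one to three grow at most polynomially, and $\pi$ has finite moments of all orders.*

Compared with Anonymous (2026), this drops the fourth derivative and the integration-by-parts hypothesis. Only finitely many moments are used, and Appendix B gives an explicit number.

### 4.1 THE SCALING TRANSITION

Put $C(x)=\|v(x)\|^pv(x)/(pc^p)$. The MALA and taming coefficients are

$$\alpha_0=\tfrac14\langle Z,H(X)v(X)\rangle-\tfrac1{12}\nabla^3V(X)[Z,Z,Z],\qquad \beta=\langle Z,C(X)\rangle .$$

Define

$$\nu=\min\{3,2\gamma+1\},\qquad \alpha_\gamma=\begin{cases}\beta,&0<\gamma<1,\\ \alpha_0+\beta,&\gamma=1,\\ \alpha_0,&\gamma>1,\end{cases}\qquad \Sigma_\gamma=\mathbb E[\alpha_\gamma^2].$$

**Theorem 4.2** (Scaling transition; Anonymous, 2026). *Let Assumption 4.1 hold, let $\gamma>0$, $1\le p<\infty$, $c>0$, and assume $\Sigma_\gamma>0$. For $\delta_d=\ell^2d^{-1/\nu}$ with $\ell>0$,*

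$$S_d\Longrightarrow N\!\left(\tfrac12\ell^{2\nu}\Sigma_\gamma,\ \ell^{2\nu}\Sigma_\gamma\right),\qquad a_d\longrightarrow2\Phi\!\left(-\tfrac12\ell^\nu\sqrt{\Sigma_\gamma}\right). \tag{4}$$

*Moreover, a sequence $\delta_d\to0$ satisfies $0<\liminf a_d\le\limsup a_d<1$ if and only if*

$$\boxed{\delta_d=\begin{cases}\Theta(d^{-1/(2\gamma+1)}),&0<\gamma<1,\\ \Theta(d^{-1/3}),&\gamma\ge1.\end{cases}} \tag{5}$$

The "only if" direction makes explicit that no other rate of decay gives nontrivial acceptance. The theorem follows from the next two propositions.

### 4.2 THE ONE-BLOCK ERROR HAS EXACTLY TWO TERMS

**Proposition 4.3** (Exact splitting). *Under Assumption 4.1, for $0<\varepsilon\le1$,*

$$\Delta_\varepsilon=\varepsilon^3I_\varepsilon+\varepsilon^{2\gamma+1}J_\varepsilon. \tag{6}$$

*Here $I_\varepsilon$ and $J_\varepsilon$ are functions of $(X,Z)$ that are continuous in $\varepsilon\in[0,1]$, with $I_0=\alpha_0$ and $J_0=\beta$. Their absolute values are bounded by a polynomial in $\|X\|,\|Z\|$ that does not depend on $\varepsilon$.*

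The exponents $3-\nu$ and $2\gamma+1-\nu$ are nonnegative. The first vanishes exactly when $\gamma\ge1$, and the second exactly when $\gamma\le1$. Hence

$$U_\varepsilon:=\varepsilon^{-\nu}\Delta_\varepsilon\longrightarrow\alpha_\gamma\ \text{ pointwise as }\varepsilon\to0,\qquad \sup_{0<\varepsilon\le1}|U_\varepsilon|\in L^2. \tag{7}$$

Nothing else about the tamer is needed.

### 4.3 SYMMETRY REMOVES THE LINEAR TERM

**Proposition 4.4** (One-block transform). *If (7) holds, then for each complex $\lambda$ with $0\le\operatorname{Re}\lambda\le1$,*

$$\mathbb E\,e^{-\lambda\Delta_\varepsilon}=1-\tfrac12\lambda(1-\lambda)\,\Sigma_\gamma\,\varepsilon^{2\nu}+o(\varepsilon^{2\nu}). \tag{8}$$

The factor $\lambda(1-\lambda)$ encodes both the mean and the variance of the limit.

**Proof overview.** Appendix A contains the complete argument. We (i) obtain (6) by integrating along the segment from $X$ to $Y$; (ii) obtain (8) from the boxed identity of Section 1 and dominated convergence; and (iii) raise (8) to the power $d$. Imaginary $\lambda$ gives the Gaussian limit, and $\lambda=\frac12$ rules out larger step sizes.

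## 5 DISCUSSION AND LIMITATIONS

The table shows which steps of the original proof are removed.

| Step | Anonymous (2026) | This proof |
|---|---|---|
| One-block error | Expansion with three remainder orders in $L^q$, $q>3$ | Exact identity with an $L^2$ envelope |
| Mean and variance | Separate asymptotic calculation | Not needed |
| Limit law | Lyapunov's theorem for triangular arrays | $d$th power of (8) |
| Acceptance | Gaussian integral | Probability of a half-line |

Beyond calculus and basic facts about weak convergence, we use only dominated convergence and Lévy's continuity theorem: if characteristic functions converge pointwise to that of a probability law, the distributions converge weakly to that law.

Like the original theorem, ours concerns one stationary step on a product target. It gives neither a diffusion limit nor a rate of convergence. We do not recover the remainder orders in the original expansion, which the theorem does not require. The separate results of Anonymous (2026) on the efficiency penalty and the choice $p=2$ are outside our scope.

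## 6 CONCLUSION

The transition at $\gamma=1$ is the comparison of the two powers in the exact formula (6). Applying Metropolis–Hastings symmetry directly to the transform turns that formula into the Gaussian limit, the acceptance law and the uniqueness of the scaling exponent.

## A PROOF DETAILS

### A.1 ONE-BLOCK IDENTITY: PROOF OF PROPOSITION 4.3

Write $b=b_\varepsilon$, $W=Z-\frac\varepsilon2b(X)$ and $X_s=X+s\varepsilon W$, so that $X_1=Y$. Inserting the Gaussian densities in (3) gives

$$\begin{aligned}\Delta_\varepsilon&=V(Y)-V(X)+\tfrac12\big\|W-\tfrac\varepsilon2b(Y)\big\|^2-\tfrac12\big\|W+\tfrac\varepsilon2b(X)\big\|^2\\ &=V(Y)-V(X)-\tfrac\varepsilon2\langle W,v(X)+v(Y)\rangle\\ &\quad+\tfrac{\varepsilon^2}8\big(\|b(Y)\|^2-\|b(X)\|^2\big)\\ &\quad+\tfrac\varepsilon2\big\langle W,(v-b)(X)+(v-b)(Y)\big\rangle .\end{aligned}$$

We evaluate the last three lines in turn.

The first is the trapezoidal-rule error for $h(s)=V(X_s)$. Two integrations by parts on $[0,1]$ give

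$$h(1)-h(0)-\tfrac12\big(h'(0)+h'(1)\big)=-\tfrac12\int_0^1s(1-s)h'''(s)\,ds,$$

and $h'''(s)=\varepsilon^3\nabla^3V(X_s)[W,W,W]$.

For the second, the derivative of $r^2(1+\theta r^p)^{-2/p}$ in $r$ is $2r(1+\theta r^p)^{-(p+2)/p}$, which vanishes at $r=0$. Therefore $\|b\|^2$ is $C^1$, including at zeros of $v$, with gradient $2\tau_\varepsilon^{p+2}Hv$. We integrate this gradient along $X_s$.

For the third, the identity $1-(1+t)^{-1/p}=\frac tp\int_0^1(1+st)^{-1-1/p}\,ds$ at $t=\theta\|v\|^p$ gives

$$v-b=\varepsilon^{2\gamma}\kappa_\varepsilon C,\qquad \kappa_\varepsilon=\int_0^1(1+s\theta\|v\|^p)^{-1-1/p}\,ds .$$

Thus (6) holds with

$$\begin{aligned}I_\varepsilon&=\int_0^1\Big(\tfrac14\big\langle W,(\tau_\varepsilon^{p+2}Hv)(X_s)\big\rangle-\tfrac12s(1-s)\nabla^3V(X_s)[W,W,W]\Big)\,ds,\\ J_\varepsilon&=\tfrac12\big\langle W,(\kappa_\varepsilon C)(X)+(\kappa_\varepsilon C)(Y)\big\rangle .\end{aligned} \tag{9}$$

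For fixed $(X,Z)$, every factor is continuous in $(\varepsilon,s)\in[0,1]^2$. At $\varepsilon=0$ we have $W=Z$, $X_s=X$ and $\tau_0=\kappa_0=1$, so $I_0=\alpha_0$ and $J_0=\beta$. Finally,

$$0<\tau_\varepsilon,\kappa_\varepsilon\le1,\qquad \|W\|\le\|Z\|+\|v(X)\|,\qquad \|X_s\|\le\|X\|+\|W\| .$$

Polynomial growth of $v$, $H$ and $\nabla^3V$ therefore bounds both expressions in (9) by one polynomial in $\|X\|,\|Z\|$. ∎

### A.2 THE SYMMETRIZED TRANSFORM: PROOF OF PROPOSITION 4.4

Let $(X,Y)$ have any positive density $f$, and let $\Delta=\log\big(f(X,Y)/f(Y,X)\big)$, as in (3). Exchanging the two integration variables sends $\Delta$ to $-\Delta$ and $f$ to $e^{-\Delta}f$. Hence

$$\mathbb E\,F(\Delta)=\mathbb E\big[e^{-\Delta}F(-\Delta)\big] \tag{10}$$

whenever $F(\Delta)$ is integrable. Taking $F=1$ gives $\mathbb Ee^{-\Delta}=1$. Since $|e^{-\lambda\Delta}|\le1+e^{-\Delta}$, the variable $e^{-\lambda\Delta}$ is integrable.

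Define

$$K(u)=\frac{e^{-\lambda u}+e^{-(1-\lambda)u}}{1+e^{-u}}=\frac{\cosh((\frac12-\lambda)u)}{\cosh(u/2)},\qquad u\in\mathbb R .$$

This function is even, and $|K|\le1$ because $|\cosh\zeta|\le\cosh(\operatorname{Re}\zeta)$. By (10),

$$2\,\mathbb EF(\Delta)=\mathbb E\big[F(\Delta)+e^{-\Delta}F(-\Delta)\big].$$

The expression in brackets is the same for $F(u)=e^{-\lambda u}$ as for $F=K$. Therefore $\mathbb Ee^{-\lambda\Delta}=\mathbb EK(\Delta)$.

Near zero, $K(u)=1-\frac12\lambda(1-\lambda)u^2+O(u^4)$. So $k(u)=(1-K(u))/u^2$ extends to a bounded continuous function on $\mathbb R$ with $k(0)=\frac12\lambda(1-\lambda)$. By (7) and dominated convergence,

$$\frac{1-\mathbb Ee^{-\lambda\Delta_\varepsilon}}{\varepsilon^{2\nu}}=\mathbb E\big[U_\varepsilon^2\,k(\varepsilon^\nu U_\varepsilon)\big]\longrightarrow\tfrac12\lambda(1-\lambda)\,\Sigma_\gamma . \tag{11}$$

This is (8). ∎

### A.3 PROOF OF THEOREM 4.2

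Suppose that $\delta_d\to0$ and $d\,\delta_d^{\nu}\,\Sigma_\gamma\to\sigma^2$ for some $\sigma\in[0,\infty]$.

If $\sigma<\infty$, independence and (8) with $\lambda=-it$ give, for each real $t$,

$$\mathbb E\,e^{itS_d}=\Big(1+\frac{(it-t^2)\sigma^2/2+o(1)}{d}\Big)^{d}\longrightarrow e^{(it-t^2)\sigma^2/2}.$$

By Lévy's theorem, $S_d\Rightarrow N(\sigma^2/2,\sigma^2)$.

Identity (10) also holds for $S_d$, with $f$ the joint density of the full state and proposal. The choice $F=\mathbf 1_{(-\infty,0)}$ gives $\mathbb P(S_d<0)=\mathbb E[e^{-S_d}\mathbf 1_{\{S_d>0\}}]$. For $0<\sigma<\infty$ the limit law has no atom, so

$$a_d=\mathbb P(S_d\le0)+\mathbb P(S_d<0)\longrightarrow2\Phi(-\sigma/2).$$

The choice $\delta_d=\ell^2d^{-1/\nu}$ has $\sigma^2=\ell^{2\nu}\Sigma_\gamma$, which proves (4).

If $\sigma=0$, then $S_d\Rightarrow0$ and $a_d\to1$. If $\sigma=\infty$, the inequality $1\wedge e^{-u}\le e^{-u/2}$ and (8) with $\lambda=\frac12$ give

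$$a_d\le\Big(1-\delta_d^\nu\big(\Sigma_\gamma/8+o(1)\big)\Big)^d\longrightarrow0 .$$

These arguments apply equally along subsequences. Since $[0,\infty]$ is compact, $a_d$ has neither $0$ nor $1$ as a limit point exactly when $d\delta_d^\nu$ has neither $\infty$ nor $0$ as a limit point. This is (5). ∎

## B SUFFICIENT MOMENTS

This appendix is not needed for the proof above. It shows that Assumption 4.1 can be replaced by

$$V\in C^3,\qquad \mathbb E\,L(X)^{\max\{8,\,2p+4\}}<\infty,\qquad\text{where } L(x)=\max_{1\le j\le3}\ \sup_{\|y-x\|\le1}\|\nabla^jV(y)\| \tag{12}$$

and the norms are operator norms.

Growth and moment assumptions were used only to make $\Sigma_\gamma$ finite and to dominate the integrand in (11). Since $|1-K(u)|$ is at most a constant times $(1\wedge|u|)^2$, it suffices to bound $\varepsilon^{-\nu}(1\wedge|\Delta_\varepsilon|)$ by a square-integrable variable, uniformly in $0<\varepsilon\le1$. Letting $\varepsilon\to0$ shows that the same variable bounds $|\alpha_\gamma|$.

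Put $R=1+L(X)+\|Z\|$, so that $\|W\|\le R$. If $\varepsilon\|W\|\le1$, every $X_s$ lies within distance one of $X$, and (9) gives $|I_\varepsilon|\le R^4$ and $|J_\varepsilon|\le c^{-p}R^{p+2}$. Otherwise $\varepsilon^{-\nu}\le\|W\|^\nu\le R^3$. In both cases

$$\varepsilon^{-\nu}\big(1\wedge|\Delta_\varepsilon|\big)\le R^4+c^{-p}R^{p+2},$$

and the right side is square-integrable under (12).

In particular, if the first three derivatives of $V$ are $O(1+\|x\|^n)$, then a finite moment of $\pi$ of order $n\max\{8,2p+4\}$ is enough. Condition (12) also admits potentials of faster than polynomial growth, such as $V(x)=\cosh x$.
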